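# Tight Linear Last-iterate Rates in Random Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Gradient Descent Ascent (OGDA) and Optimistic Multiplicative Weights Update (OMWU) converge linearly in matrix games with a unique equilibrium (Wei et al., 2021). The rates depend on the game, and their order has been unknown even for random games. For these, the existing analysis of OGDA gives an unspecified polynomial upper bound and no lower bound.

We determine these rates for $n\times n$ Gaussian games. OGDA needs $\Omega(n^2)$ iterations per digit of accuracy, however its constant learning rate is tuned. We match this with a global upper bound by finding the sharp form of the saddle-point metric subregularity condition at all scales up to the norm of the equilibrium. OMWU is strictly slower. At a common small learning rate, the two rates differ by a factor $(1+o(1))(n\ln n/\pi)^2$. At every learning rate, OMWU needs $\Omega(n^2\ln^{5/2}n)$ iterations per digit from almost every initialization. Thus the advantage of OGDA that Wei et al. observed on a random game survives optimal tuning and grows without bound.

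## 1 Introduction

Matrix games, $\min_x\max_y x^\top Gy$ over probability simplices, are the basic test case for learning in games. Wei et al. (2021) proved that the last iterates of OGDA and OMWU converge linearly in such games, with a constant learning rate $\eta$. For OMWU they assumed a unique equilibrium. For OGDA they used a condition called Saddle-Point Metric Subregularity (SP-MS), which every matrix game satisfies with some constant.

The constants in these theorems depend on the game. Hand-built examples make them arbitrarily bad, but say little about an ordinary game. Wei et al. also ran both algorithms on a random game. They found OGDA faster even after raising the learning rate of OMWU to the edge of divergence, although entropy is usually the preferred regularizer on the simplex. This leaves two questions. How far can the constants be improved on a typical game? And is the advantage of OGDA real?

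We answer both for games with independent standard Gaussian entries. The table gives the long-run number of iterations needed to shrink the distance to equilibrium by a constant factor.

| | Learning rates analyzed by Wei et al. | Best constant learning rate |
|---|---|---|
| OGDA | $\Theta(n/\eta^2)$ | $\Theta(n^2)$ |
| OMWU | $\Theta(n^3\ln^2n/\eta^2)$ | $\Omega(n^2\ln^{5/2}n)$ |

We first prove the bounds for OMWU. They require the extreme frequencies of the dynamics at equilibrium, and a proof that the trajectory does not miss the slowest one.

We then turn to OGDA, where the lower bound holds from every fixed initial point. To match it, we show that the best SP-MS constant is of order $n^{-1/2}$. More precisely, the smallest residual at relative distance $r$ from equilibrium is of order $r/n+r^2$. Above the scale $1/n$, a random game therefore satisfies the sublinear form of SP-MS with a dimension-free constant. As a result, the relative squared error of OGDA is $O(t^{-1}e^{-ct/n^2})$ at every time $t$.

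Finally, we compare the two algorithms and state what remains open.

## 2 Related Work

**Average-case and smoothed analysis.** The closest work is that of Anagnostides and Sandholm (2024). They prove that OGDA needs $\mathrm{poly}(n)\ln(1/\epsilon)$ iterations on Gaussian-perturbed games. Their model is more general than ours, but they do not optimize the degree, give no average-case lower bound, and obtain no polynomial bound for OMWU. Like Gilpin et al. (2012) and Wei et al. (2021), they bound distance by the duality gap. Theorem 6(c) shows that this route gives $n^5$ at best.

Xiong (2025) studies restarted PDHG on linear programs with a planted solution. He obtains $\tilde O(n^{2.5})$ iterations to identify the basis, followed by a local phase of $O(n\ln(1/\epsilon))$ iterations. Domingo-Enrich et al. (2021) treat unconstrained random games.

**Lower bounds for OGDA and OMWU.** Cai et al. (2024a) and Lazarsfeld et al. (2026) show that OMWU is slow on designed $2\times2$ games with equilibria near the boundary. Su et al. (2026) give slow examples for OGDA in quantum games. To our knowledge, no separation was known for random games. Linearizing at equilibrium is standard (Daskalakis and Panageas, 2019), and the roots in Section 3 are known from the unconstrained case (de Montbrun and Renault, 2022).

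**Random games.** The value and supports of random games were studied by Faris and Maier (1987), Jonasson (2004), and Cosson and Massoulié (2026). Zhou (2026) proves Gaussian limits for both and finds the limiting distribution of the strategy weights. We claim no novelty for such laws. We need the joint law of the equilibrium and the payoff matrix, which we obtain by a change of variables in the spirit of Spielman and Teng (2004) and Anagnostides and Sandholm (2024). Appendix E also borrows an argument from discrepancy theory (Gluskin, 1989; Rothvoss, 2017).

## 3 Notations and Preliminaries

Let $\mathcal Z=\Delta_n\times\Delta_n$. For $z=(x,y)$, let $F(z)=(Gy,-G^\top x)$, and let $L=\|G\|$. Unmarked norms are Euclidean or operator norms. The entries of $G$ are independent $N(0,1)$ variables, so $L=(2+o(1))\sqrt n$. Rescaling $G$ is equivalent to rescaling $\eta$.

Almost surely the game is *nondegenerate* (see Cosson and Massoulié, 2026, Proposition 2.1). This means the following, where $A=G-\mathrm{val}(G)\mathbf 1\mathbf 1^\top$.

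- The equilibrium $z^*=(x^*,y^*)$ is unique, with supports $S,T$ of the same size $k$.
- The slacks $s^x=Ay^*$ and $s^y=-A^\top x^*$ vanish on $S$ and $T$ respectively, and are positive elsewhere.
- The submatrix $A_{ST}$ has rank $m=k-1$.

We write $s_{\min}$ for the smallest positive slack and $\sigma_1\le\dots\le\sigma_m$ for the nonzero singular values of $A_{ST}$.

The duality gap is $\alpha(z)=\max_l(G^\top x)_l-\min_i(Gy)_i$. For $z\ne z^*$ the *residual* is

$$R(z)=\sup_{z'\in\mathcal Z\setminus\{z\}}\frac{F(z)^\top(z-z')}{\|z-z'\|}=\mathrm{dist}\big(0,F(z)+\mathcal N_{\mathcal Z}(z)\big),$$

where $\mathcal N_{\mathcal Z}$ is the normal cone (Wei et al., 2021, Appendix F). SP-MS with parameters $(\beta,C)$ states that $R(z)\ge C\|z-z^*\|^{1+\beta}$.

**OGDA and OMWU.** Both algorithms iterate

$$z_t=\operatorname*{argmin}_{z\in\mathcal Z}\{\eta\langle z,F(z_{t-1})\rangle+D(z,\hat z_t)\},\qquad \hat z_{t+1}=\operatorname*{argmin}_{z\in\mathcal Z}\{\eta\langle z,F(z_t)\rangle+D(z,\hat z_t)\}.$$

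Here $D$ is half the squared distance for OGDA and the KL divergence for OMWU. The *state* is $\xi_t=(\hat z_t,z_{t-1})$, and $\xi^*=(z^*,z^*)$. An *initial point* is a choice of $\hat z_1=z_0$, and the *uniform start* takes both strategies uniform. The *rate* of a run is

$$\gamma=\liminf_{t\to\infty}-\tfrac1t\ln\|z_t-z^*\|.$$

It is zero if the run does not converge to $z^*$. Both updates are Lipschitz in the gradient, so $\|\hat z_{t+1}-z_t\|=O(\|z_t-z_{t-1}\|)$. Hence $\|\xi_t-\xi^*\|$ has the same rate.

**Other notations.** We write $X\lesssim Y$ if for every $\delta>0$ there is $K$ such that $X\le KY$ with probability at least $1-\delta$ for all large $n$. When a statement ranges over further variables, the same event and constant serve for all of them. We write $X\asymp Y$ for both inequalities, and $X\sim Y$ if $X/Y\to1$ in probability. Constants $K$ may depend on $\delta$, while $C,C_0,C_1,c$ in the proofs are absolute.

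**Linearization.** Restrict either algorithm to strategies supported on $S$ and $T$, and linearize at $z^*$. The result is

$$u_t=\hat u_t-\eta\mathcal Au_{t-1},\qquad \hat u_{t+1}=\hat u_t-\eta\mathcal Au_t,\qquad \mathcal A=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix},\tag{1}$$

where $H$ is an invertible map between $m$-dimensional spaces.

For OGDA, $H=QA_{ST}Q$ with $Q=I-\mathbf 1\mathbf 1^\top/k$. For OMWU, put $D_x=\mathrm{diag}(x^*_S)$ and $D_y=\mathrm{diag}(y^*_T)$. The derivative of the update with respect to the gradient is $-\eta(D_x-x^*x^{*\top})$, and $x^{*\top}A_{ST}=0$. Dividing coordinates by $\sqrt{z_i^*}$ therefore gives $H=D_x^{1/2}A_{ST}D_y^{1/2}$.

We call the $m$ positive singular values $\omega$ of $H$ the *frequencies*. Each contributes to the spectrum of (1) the roots of

$$\lambda^2-\lambda\pm i\theta(2\lambda-1),\qquad\theta=\eta\omega.\tag{2}$$

Let $\varrho(\theta)$ be their largest modulus. Solving the quadratic gives

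$$\varrho^2=\tfrac12\big(1+\sqrt{1-4\theta^2}\big)\ \text{ for }\theta\le\tfrac12,\qquad \varrho^2=\tfrac14\Big(1+\big(2\theta+\sqrt{4\theta^2-1}\big)^2\Big)\ \text{ for }\theta\ge\tfrac12.$$

Thus $\varrho(\theta)\ge e^{-2\theta^2}$ always, and $\varrho(\theta)\ge1$ for $\theta\ge1/\sqrt3$. It follows that

$$\gamma^*:=\max\{0,-\ln\max_\omega\varrho(\eta\omega)\}\ \le\ 2\min\{\eta\omega_{\min},\ \omega_{\min}/\omega_{\max}\}^2.\tag{3}$$

If $\eta\omega_{\max}\le1/2$, then $\gamma^*=-\ln\varrho(\eta\omega_{\min})$, which is $(1+o(1))\eta^2\omega_{\min}^2/2$ as $\eta\omega_{\min}\to0$.

**Lemma 1.** *We have $\sigma_1\asymp n^{-1/2}$, and the frequencies satisfy*

$$\text{OGDA:}\quad\omega_{\min}\sim\sigma_1,\quad\omega_{\max}\asymp\sqrt n;\qquad\qquad\text{OMWU:}\quad\omega_{\min}\sim\frac{\pi\sigma_1}{n\ln n},\quad\omega_{\max}\gtrsim\frac{(\ln n)^{1/4}}{\sqrt n}.$$

The proof is in Appendix B. The two logarithms have different sources. The many small equilibrium probabilities lower the slowest frequency of OMWU, while the largest probability raises the fastest one.

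## 4 Convergence Rates for OMWU

Equation (3) bounds the rate of the slowest mode. A particular trajectory could still miss that mode and converge faster. For generic initial states, we rule this out by a stable-manifold argument. The uniform start is a single point, so there we vary the game instead. The amplitude of the slowest mode is analytic in $G$, and we deform $G$ to a game where the amplitude can be computed.

**Lemma 2.** *Consider OMWU.*

*(a) For almost every $G$ with $k\ge2$ and every $\eta>0$, Lebesgue-almost every initial state has $\gamma\le\gamma^*$.*

*(b) Fix $\eta>0$. For almost every $G$ with $2\le k<n$, $\eta\max_{i,l}|G_{il}|\le1/8$ and $2\eta\omega_{\min}^2<s_{\min}$, the uniform start has $\gamma=-\ln\varrho(\eta\omega_{\min})$.*

**Theorem 3.** *Consider OMWU on a Gaussian game.*

*(a) For every $\eta>0$ and almost every initial state,*

$$\gamma\lesssim\min\Big\{\frac{\eta^2}{n^3\ln^2n},\ \frac1{n^2\ln^{5/2}n}\Big\}.$$

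*(b) For any deterministic $\eta\le1/(24\sqrt{\ln n})$, the uniform start has*

$$\gamma\sim\frac{\pi^2\eta^2\sigma_1^2}{2n^2\ln^2n}\asymp\frac{\eta^2}{n^3\ln^2n}.$$

*Proof.* Part (a) combines (3), Lemma 1 and Lemma 2(a). For (b), we have $\max|G_{il}|\le3\sqrt{\ln n}$ with probability tending to one. Also $\omega_{\min}^2\lesssim n^{-3}$, while $s_{\min}\gtrsim n^{-3/2}$ by Lemma 10. So Lemma 2(b) applies. ∎

Lemma 2 is proved in Appendix C. Part (b) of the theorem is the setting of Theorem 3 of Wei et al. (2021), applied to $G/(3\sqrt{\ln n})$. By Pinsker's inequality, any valid version of their bound $\mathrm{KL}(z^*,z_t)\le C_3(1+C_4)^{-t}$ must have $C_4\lesssim(n\ln n)^{-3}$ on these games.

## 5 Convergence Rates for OGDA

The argument above does not apply to OGDA, because projections are neither analytic nor invertible. They are, however, piecewise affine with rational coefficients. The iterates are therefore polynomials in the entries of $G$. We show that such a vector cannot be missing any eigenvector of (1), because the eigenvalues are algebraically conjugate.

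Fix a countable field $\mathbb K\subset\mathbb R$. Any learning rate and initial point chosen before $G$ is drawn lie in such a field. So do all floating-point choices made afterwards.

**Lemma 4.** *Almost surely, if $k\ge2$, the following holds for every learning rate and initial point with entries in $\mathbb K$. Either OGDA does not converge to $z^*$, or $\gamma=\gamma^*$.*

The proof is in Appendix D. OGDA converges when $\eta\le1/(8L)$ (Wei et al., 2021, Theorems 5 and 8). Together with (3) and Lemma 1, this gives the lower bound.

**Theorem 5.** *For every learning rate and initial point with entries in $\mathbb K$, OGDA has $\gamma\lesssim\min\{\eta^2/n,\ 1/n^2\}$. If $\eta\le1/(8L)$, then $\gamma\sim\eta^2\sigma_1^2/2\asymp\eta^2/n$.*

This does not yet give an upper bound on the running time. Before reaching the support of the equilibrium, the trajectory may cross any of exponentially many faces, and one of them might be far worse conditioned. The next theorem excludes this.

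**Theorem 6.** *Write $d=\|z-z^*\|$.*

*(a) For all $z\in\mathcal Z\setminus\{z^*\}$, $\ R(z)\gtrsim d/\sqrt n+\min\{nd^2,1\}$.*

*(b) For each $\delta>0$ there is $K$ such that the following holds for every deterministic sequence $0<d_n\le n^{-1/2}/K$. For large $n$, with probability at least $1-\delta$, some $z$ has $d=d_n$ and $R(z)\le K(d/\sqrt n+nd^2)$.*

*(c) $\inf_{z\ne z^*}\alpha(z)/d\asymp n^{-2}$.*

The idea behind (a) is that bad conditioning and the constraints offset each other. About $j$ directions have singular value below $j/\sqrt n$. On the other hand, a displacement of length $jn^{-3/2}$ is large enough to violate about $j$ nearly tight constraints. These constraints are independent Gaussian vectors, so together they obstruct all the bad directions.

**Theorem 7.** *For each $\delta>0$ there is $K$ such that, with probability at least $1-\delta$ for large $n$, the following hold for all $t\ge1$. For every $\eta\le1/(8L)$ and every initial point, OGDA satisfies*

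$$\|z_t-z^*\|^2\le64\,\|z_0-z^*\|^2\Big(1+\frac{\eta^2}{Kn}\Big)^{-t}.$$

*For $1/(16L)\le\eta\le1/(8L)$ and the uniform start, it satisfies*

$$\frac{\|z_t-z^*\|^2}{\|z^*\|^2}\le\frac Kt\exp\Big(-\frac t{Kn^2}\Big).$$

The proofs are in Appendices E and F. We make three remarks.

First, the best SP-MS constant with $\beta=0$ is of order $n^{-1/2}$. With this constant, the linear rate in Theorem 8 of Wei et al. (2021) is sharp on a typical game, up to a constant factor. Their method of estimating the constant is far from sharp. It uses $R(z)\ge\alpha(z)/\mathrm{diam}(\mathcal Z)$, which by Theorem 6(c) yields $n^5$ iterations per digit.

Second, $\|z^*\|\asymp n^{-1/2}$. In terms of $r=d/\|z^*\|$, the smallest residual is therefore of order $r/n+r^2$. For $r\le1$ this is SP-MS with $\beta=1$ and a dimension-free constant, and no smaller $\beta$ admits such a constant. Wei et al. exhibited exponents $\beta>0$ using curved feasible sets or degenerate nonlinear objectives. Here the exponent arises in an ordinary matrix game.

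Last, the $n^2$ barrier belongs to OGDA and not to the problem. Some anchored methods guarantee $R(z_t)=O(L\|z_0-z^*\|/t)$ (Cai et al., 2024b). By Theorem 6(a), such a method halves the distance in $O(n)$ steps from any point. With restarts, it reaches distance $\epsilon$ in $O(n\ln(1/\epsilon))$ steps in total.

## 6 Comparison for Random Matrix Games

Theorems 3 and 5 give the comparison directly.

**Corollary 8.** *(a) With a common deterministic $\eta\le1/(24\sqrt n)$ and the uniform start,*

$$\gamma_{\mathrm{OGDA}}/\gamma_{\mathrm{OMWU}}\sim(n\ln n/\pi)^2.$$

*(b) Run OGDA from the uniform start with $\eta=1/(24\sqrt n)$. Then for every learning rate of OMWU and almost every initial state,*

$$\gamma_{\mathrm{OGDA}}\gtrsim\ln^{5/2}n\cdot\gamma_{\mathrm{OMWU}}.$$

This agrees with the experiment of Wei et al. (2021), where large learning rates sped up OMWU but did not bring it level with OGDA.

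Our results have three limits. We use Gaussian entries, whereas that experiment used uniform ones. Our lower bounds concern the asymptotic rate and do not say when it sets in. And for OMWU with $\eta>1/(24\sqrt{\ln n})$, we cover almost every initial state but not the uniform start specifically.

## A Lemmas for Gaussian Games

Adding a constant to $G$ changes neither algorithm, nor $z^*$, $R$ or $\alpha$. It therefore suffices to study $A$. Put

$$p=x^*/\|x^*\|,\qquad q=y^*/\|y^*\|,\qquad a=\mathbf 1^\top p=1/\|x^*\|,\qquad b=\mathbf 1^\top q=1/\|y^*\|.$$

Vectors and matrices indexed by $S$ or $T$ are padded with zeros when needed.

Define a *planted law* $\mathbb P_0$ for $A$ by the following independent choices.

1. Choose a pair $(S,T)$ with $|S|=|T|=k\ge1$, with probability proportional to $w_k=2\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$.
2. Choose $p$ and $q$ uniformly from the positive parts of the unit spheres of $\mathbb R^S$ and $\mathbb R^T$.
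3. Let $A_{ST}$ have left and right null vectors $p$ and $q$. In orthonormal bases of their complements, let it be an $m\times m$ matrix $B$ with density proportional to $\det(B)^2e^{-\|B\|_F^2/2}$.
4. Let row $i\notin S$ be $g_i+bs_i^xq$. Let column $l\notin T$, restricted to $S$, be $g'_l-as_l^yp$. Here $g_i$ and $g_l'$ are standard Gaussian in $q^\perp\subset\mathbb R^n$ and $p^\perp\cap\mathbb R^S$ respectively, and $bs_i^x$ and $as_l^y$ are half-normal.

This law is invariant under $A\mapsto-A^\top$. The matrix $B$ is invariant under orthogonal maps on both sides, so its two singular frames are uniform and independent of each other and of its singular values. Weighting a Wishart density by the determinant adds two degrees of freedom. Hence $B$ has the singular values of an $(m+2)\times m$ Gaussian matrix, and each of its rows and columns has length distributed as $\chi_{m+2}$.

**Lemma 9.** *For a Gaussian game, the law of $A$ has a density with respect to $\mathbb P_0$, and these densities are uniformly integrable as $n\to\infty$. In particular, relations $\lesssim$ and $\sim$ proved under $\mathbb P_0$ hold for Gaussian games.*

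*Proof.* The nondegenerate games with value zero and supports $(S,T)$ form a hypersurface with unit normal $pq^\top$. On it, $A_{ST}$ has corank one with positive null vectors, and each outside row and column satisfies one strict linear inequality.

Varying $q$ changes $A_{ST}q$ by $-B\,dq$, and similarly for $p$. So the area element for $A_{ST}$ is $\det(B)^2\,dB\,dp\,dq$. Let $\varphi$ be the standard Gaussian density on $n\times n$ matrices. Since a Gaussian $m\times m$ matrix has $\mathbb E\det^2=m!$, the $\varphi$-weighted area of this hypersurface is

$$4^{-(n-k)}\Big(2^{-k}\frac{2\pi^{k/2}}{\Gamma(k/2)}\Big)^2(2\pi)^{-k+1/2}(k-1)!=4^{-n}w_k,$$

by the duplication formula. Thus $\mathbb P_0$ is the normalized $\varphi$-weighted area on the union of these hypersurfaces.

We have $w_k=(2+o(1))\sqrt k$, and the hypergeometric weights $\binom nk^2/\binom{2n}n$ concentrate at $k=n/2$. So $k\sim n/2$ under $\mathbb P_0$, and the normalizer satisfies

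$$Z_n=\sum_k\binom nk^24^{-n}w_k\to\sqrt{2/\pi}.$$

The map $(A,v)\mapsto A+v\mathbf 1\mathbf 1^\top$ has Jacobian $\langle\mathbf 1\mathbf 1^\top,pq^\top\rangle=ab$. Integrating out $v$ shows that the density in the lemma is

$$\Lambda_n=Z_n\sqrt{2\pi}\,\frac{ab}n\,e^{W^2/2},\qquad W=\mathbf 1^\top A\mathbf 1/n.$$

We now find the limit law of $W$ under $\mathbb P_0$. With $u=\mathbf 1-ap$ and $u'=\mathbf 1-bq$,

$$nW=u^\top Au'+b\Sigma-a\Sigma',$$

where $\Sigma=\mathbf 1^\top Aq$ and $\Sigma'=-p^\top A\mathbf 1$ are sums of $n-k$ half-normals. Given $k$, the variables $a,b,\Sigma,\Sigma'$ are independent.

The variable $a$ is distributed as $\|g\|_1/\|g\|$ for a standard Gaussian $g\in\mathbb R^k$. By the delta method, $a-\sqrt{2k/\pi}$ tends in law to $N(0,1-3/\pi)$, and so does $b-\sqrt{2k/\pi}$. Hence $(b\Sigma-a\Sigma')/n$ is asymptotically centered normal with variance

$$\tfrac1\pi\big(1-\tfrac2\pi\big)+\tfrac1\pi\big(1-\tfrac3\pi\big).$$

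Given $p,q$ and the slacks, $u^\top Au'$ is distributed as $\|u_S\|\|u'_T\|B_{11}$ plus an independent centered Gaussian of variance $\|u\|^2\|u'\|^2-\|u_S\|^2\|u_T'\|^2$. The entry $B_{11}$ tends in law to $N(0,1)$. Also $\|u\|^2\sim\|u'\|^2\sim(1-1/\pi)n$. This term therefore contributes variance $(1-1/\pi)^2$.

Altogether, $W$ tends in law to $W_\infty$ with law $N(0,1-4/\pi^2)$, and $\Lambda_n$ tends in law to $\frac2\pi e^{W_\infty^2/2}$. This limit has mean $\frac2\pi(4/\pi^2)^{-1/2}=1$. Nonnegative variables of mean one that converge in law to a variable of mean one are uniformly integrable. ∎

Probability estimates in the remaining appendices are made under $\mathbb P_0$.

**Lemma 10.** *The following hold, as do their analogues for $y^*$ and $s^y$.*

*(i) $k\sim n/2$ and $a\sim b\sim\sqrt{n/\pi}$.*

*(ii) For all $r$, the $r$-th smallest positive entries satisfy $x^*_{(r)}\gtrsim r/n^2$ and $s^x_{(r)}\gtrsim r/n^{3/2}$. The reverse bounds hold for $r\le n/10$.*

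*(iii) $\max_ix_i^*\asymp\sqrt{\ln n}/n$ and $\sum_{i\in S}1/x_i^*\sim\frac2\pi k^2\ln k$.*

*(iv) $\sigma_i\gtrsim i/\sqrt n$ for all $i\le m$. For each deterministic $j\le n/4$, $\sigma_j\lesssim j/\sqrt n$, with a constant independent of $j$.*

*Proof.* Part (i) was shown above.

Write $x_S^*=|g|/\|g\|_1$, where $\|g\|_1\sim k\sqrt{2/\pi}$. The order statistics of $N$ uniform variables are $\asymp r/N$ simultaneously in $r$, by their representation as normalized sums of exponentials. The half-normal quantile function is at least $u$ on $[0,1)$ and at most $Cu$ on $[0,1/2]$. This proves (ii).

Part (iii) follows from $\max|g_i|\sim\sqrt{2\ln k}$ and from $\sum1/|g_i|\sim\sqrt{2/\pi}\,k\ln k$. The latter is the weak law of large numbers, with truncation at $k\ln k$.

For (iv), let $\tilde\sigma_i$ be the $i$-th smallest singular value of an $N\times N$ Gaussian matrix, with $N=m+2$. By interlacing, we may assume $\tilde\sigma_i\le\sigma_i\le\tilde\sigma_{i+2}$. We use two known bounds:

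- $\mathbb P(\tilde\sigma_i\le\epsilon i/\sqrt N)\le(C\epsilon)^{i^2}$ for $i\le N/2$ (Szarek, 1991);
- $\mathbb P(\tilde\sigma_i>Cui/\sqrt N)\le e^{-cui}$ for $u>1$ (F. Wei, 2017).

Sum the first over $i$, and use monotonicity for $i>N/2$. The second gives the upper bound. ∎

From now on, $M=\sum_i\sigma_i^{-1}v_iu_i^\top$ denotes the pseudoinverse of $A_{ST}$, so that $A_{ST}v_i=\sigma_iu_i$.

## B Proof of Lemma 1

Lemma 10(iv) gives $\sigma_1\asymp n^{-1/2}$.

**The smallest frequency.** Solving the linear system for $H$ shows that its pseudoinverse is $YMX^\top$, where

$$X=W_x(I-x^*\mathbf 1^\top),\qquad Y=W_y(I-y^*\mathbf 1^\top).$$

Here $W_x=W_y=I$ for OGDA, while $W_x=D_x^{-1/2}$ and $W_y=D_y^{-1/2}$ for OMWU. Note that $Xp=Yq=0$.

For OGDA, $\|Y\|\lesssim1$ and $\|Y\|_F^2\sim m$. For OMWU, $Y^\top Y=D_y^{-1}-\mathbf 1\mathbf 1^\top$, so Lemma 10 gives $\|Y\|^2\lesssim n^2$ and $\|Y\|_F^2/m\sim n\ln n/\pi$. In both cases $\|Y\|/\|Y\|_F\to0$ in probability, and the same statements hold for $X$. It remains to prove

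$$\|YMX^\top\|\sim\frac{\|Y\|_F\|X\|_F}{m\sigma_1}.\tag{4}$$

Fix $J$ and condition on $p,q$. The vectors $\sqrt m\,Yv_i/\|Y\|_F$, for $i\le J$, have a Gram matrix with mean $I$ and entrywise variances $O(\|Y\|^2/\|Y\|_F^2)$. So they are asymptotically orthonormal, and likewise for $X$ and the $u_i$. Hence the first $J$ terms of $M$ satisfy (4).

Given the singular values, the remaining terms contribute a matrix whose expected squared Frobenius norm is

$$m^{-2}\|Y\|_F^2\|X\|_F^2\sum_{i>J}\sigma_i^{-2}.$$

By Lemma 10(iv), the sum is $\lesssim n/J\lesssim\sigma_1^{-2}/J$. Letting $J\to\infty$ proves (4).

**The largest frequency.** For OGDA, $H-A_{ST}$ has rank at most two. So $\sqrt n\lesssim\sigma_{m-2}\le\omega_{\max}\le L$.

For OMWU, let $i$ maximize $x_i^*$. Given $p$ and $q$, row $i$ of $A_{ST}$ has a uniform direction in $q^\perp\cap\mathbb R^T$ and length $\asymp\sqrt n$. At least half the coordinates in $T$ have $y_l^*\gtrsim1/n$, and these carry a constant fraction of that length. So row $i$ of $H$ has length $\gtrsim\sqrt{x_i^*}\asymp(\ln n)^{1/4}/\sqrt n$. ∎

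## C Proof of Lemma 2

Write $\xi_{t+1}=\Phi(\xi_t)$. The map $\Phi$ is analytic in a neighborhood of $\mathcal Z\times\mathcal Z$ within its affine hull. Its Jacobian at $\xi^*$ is block triangular. The eigenvalues are the roots (2), the numbers $e^{-\eta s}$ for the positive slacks $s$, and zeros.

### C.1 Almost every initial state

Suppose $\gamma>\gamma^*$. Then $\|\xi_t-\xi^*\|=O(r^t)$ for some rational $r<e^{-\gamma^*}$ that is not the modulus of an eigenvalue. Split the tangent space into invariant subspaces $E^-$ and $E^+\ne\{0\}$, whose eigenvalues have modulus below and above $r$.

Choose norms in which the Jacobian expands $E^+$ by at least $r+2\epsilon$ and expands $E^-$ by at most $r-2\epsilon$. Use the maximum of the two norms, and take a ball around $\xi^*$ on which the nonlinear part of $\Phi$ is $\epsilon$-Lipschitz.

Consider two distinct orbits that stay in this ball. If their initial difference is at least as large in $E^+$ as in $E^-$, this property persists, and the difference stays above a positive multiple of $(r+\epsilon)^t$. So the two orbits cannot both converge as $O(r^t)$. The points whose orbits stay in the ball and converge that fast therefore lie on a Lipschitz graph over $E^-$. This is a null set.

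It remains to check that preimages of null sets are null. In logarithmic coordinates modulo constants, $\Phi$ is the composition of

$$(\hat\ell,\ell)\mapsto\big(\hat\ell,\ \hat\ell-\eta F(\mathrm{softmax}\,\ell)\big)\qquad\text{and}\qquad(\hat\ell,\ell)\mapsto\big(\hat\ell-\eta F(\mathrm{softmax}\,\ell),\ \ell\big).$$

The second map is a diffeomorphism. The first is a local diffeomorphism whenever the compression of $G$ to $\mathbf 1^\perp$ is invertible, which holds for almost every $G$. A countable union over $r$ and over the time of entry into the ball proves (a). ∎

### C.2 The uniform start

Replace $G$ by $\eta G$, so that $\eta=1$. Fix $S,T$, and let $\Omega$ be the open cone of nondegenerate games with these supports.

Let $\mathcal U\subset\Omega$ be the set of games with two properties. First, the uniform start converges to $z^*$. Second, the eigenvalues of largest modulus are a single simple nonreal pair $\lambda,\bar\lambda$ with $|\lambda|<1$. Since $\xi^*$ is then attracting, $\mathcal U$ is open.

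**Step 1: a sufficient condition for membership in $\mathcal U$.** Suppose that

$$\max|G_{il}|\le\tfrac18,\qquad 2\omega_{\min}^2<s_{\min},\qquad\omega_{\min}\text{ is a simple singular value}.\tag{5}$$

The uniform start converges by Theorem 3 of Wei et al. (2021). Also $\omega_{\max}\le\|H\|_F\le\max|A_{il}|\le1/4$, and $\varrho(\omega_{\min})\ge e^{-2\omega_{\min}^2}>e^{-s_{\min}}$. So $G\in\mathcal U$, with $|\lambda|=\varrho(\omega_{\min})$. Simplicity holds for almost every game, by Lemma 9 and because $B$ has a density.

**Step 2: the amplitude of the slowest mode.** On $\mathcal U$, choose a left eigenvector $\phi$ for $\lambda$, locally analytic in $G$. Define the Koenigs-type limit

$$\Psi(G)=\lim_{t\to\infty}\lambda^{-t}\phi(\xi_t-\xi^*).$$

The increments of this sequence are $O(|\lambda|^{-t}\|\xi_t-\xi^*\|^2)$. Moreover $\|\xi_t-\xi^*\|=O((|\lambda|+\epsilon)^t)$, uniformly on a small complex neighborhood of $G$. Since $|\lambda|^2<|\lambda|$, the limit is uniform there, and $\Psi$ is analytic.

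If $\Psi(G)\ne0$, then $\gamma=-\ln|\lambda|$. The zero set of $\Psi$ does not depend on the local choices. On each connected component of $\mathcal U$, it is therefore either everything or a null set. We show that it is not everything on any component containing a game that satisfies (5).

**Step 3: deforming the game.** Starting from such a game, subtract the value gradually. Next, move the three blocks outside $S\times T$ linearly to the constants $1$ (on $S^c\times T$), $-1$ (on $S\times T^c$) and $0$. The slacks stay positive.

Then rotate $H$ on both sides, so that its null vectors $\sqrt{x^*}$ and $\sqrt{y^*}$ move through positive unit vectors to $\mathbf 1/\sqrt k$. Along the way, define $A_{ST}=D_x^{-1/2}HD_y^{-1/2}$. The whole path stays in $\Omega$ and preserves the frequencies.

Scaling a game down preserves (5), and a small enough multiple of the compact path satisfies (5) throughout. So our component contains a game satisfying (5) of the form

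$$G_0=\begin{pmatrix}A_0&-\kappa\mathbf 1\mathbf 1^\top\\\kappa\mathbf 1\mathbf 1^\top&0\end{pmatrix},\qquad A_0\mathbf 1=A_0^\top\mathbf 1=0,\qquad\kappa>0.$$

**Step 4: $\Psi$ is not identically zero near $G_0$.** Let $u,v\perp\mathbf 1$ be the singular vectors of $A_0$ for its smallest nonzero singular value $\sigma$. Put $\theta=\sigma/k=\omega_{\min}\le1/8$.

Replace $A_0$ by $A_\epsilon=A_0-\epsilon\sigma u\mathbf 1^\top$. The equilibrium becomes $x^*=\mathbf 1/k$ and $y^*=\mathbf 1/k+\epsilon v$. Conditioned on $S$ and $T$, the strategies follow OMWU for $A_\epsilon$, with each gradient multiplied by the opponent's mass on its support.

At $\epsilon=0$ the conditional strategies stay uniform, and each update multiplies the odds of the support by $e^\kappa$. So the two masses at time $t$ equal a common $\mu_t=1-O(e^{-\kappa t})$. Because $u,v\perp\mathbf 1$, the masses have zero derivative in $\epsilon$ at $0$.

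To first order, the conditional strategies deviate from equilibrium by $\epsilon(\operatorname{Re}c_t)u$ and $\epsilon(\operatorname{Im}c_t)v$, where

$$c_t=\hat c_t+i\theta\mu_{t-1}c_{t-1},\qquad\hat c_{t+1}=\hat c_t+i\theta\mu_tc_t,\qquad c_0=\hat c_1=-i.$$

The ratio $r_t=\mu_{t-1}c_{t-1}/\hat c_t$ satisfies

$$r_{t+1}=\frac{\mu_t(1+i\theta r_t)}{1+i\theta\mu_t(1+i\theta r_t)},\qquad\frac{\hat c_{t+1}}{\hat c_t}=1+i\theta\mu_t(1+i\theta r_t).$$

The first map sends the disc $|r|\le2$ into itself with Lipschitz constant below $1/5$. Since $\mu_t\to1$ geometrically, $r_t$ converges geometrically.

The ratios $\hat c_{t+1}/\hat c_t$ stay within $5/32$ of $1$ and converge geometrically to a root of (2). This must be a dominant root, say $\lambda$. Hence $\lambda^{-t}(\hat c_t,c_{t-1})$ converges to a nonzero eigenvector. It follows that $\lambda^{-t}\phi\big(\partial_\epsilon(\xi_t-\xi^*)\big)$ has a nonzero limit at $\epsilon=0$.

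The other term in the derivative of $\lambda^{-t}\phi(\xi_t-\xi^*)$ is $O(t|\lambda|^{-t}e^{-\kappa t})$, which tends to zero by Step 1. So $\partial_\epsilon\Psi\ne0$ at $G_0$. This proves (b). ∎

## D Proof of Lemma 4

Almost surely the entries of $G$ are algebraically independent over $\mathbb K$, so we may treat them as indeterminates.

Suppose that OGDA converges to $z^*$. The points being projected then converge to $z^*-\eta F(z^*)$. By strict complementarity, the projection near this point is the affine projection onto the face with supports $S,T$. So (1) holds exactly for all large $t$.

In a rational basis, the matrix $\mathcal M$ of (1) has entries in $\mathbb K[G]$. By (2), its characteristic polynomial is

$$\chi(\lambda)=\det\big[(\lambda^2-\lambda)^2I_m+\eta^2(2\lambda-1)^2H^\top H\big].$$

**Claim 1.** *$\chi$ is irreducible over $\mathbb K(G)$.*

Otherwise, Gauss's lemma gives $\chi=\chi_1\chi_2$ in $\mathbb K[G][\lambda]$, with both factors monic of positive degree in $\lambda$. Restrict $G$ to matrices supported on $S\times T$ with zero row and column sums. This gives such a factorization in $\mathbb R[H][\lambda]$, with $H$ an arbitrary $m\times m$ matrix.

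View the factors as polynomials in $H$. The top-degree part of $\chi$ is $\eta^{2m}(2\lambda-1)^{2m}\det(H)^2$, and $\det$ is irreducible. There are two cases.

- One factor does not involve $H$. It then divides both $(\lambda^2-\lambda)^{2m}$ and $(2\lambda-1)^{2m}$, which is impossible.
- The top-degree part of $\chi_1$ is a multiple of $\det H$. For a generic real $\lambda$, $\chi_1$ then takes both signs, so it vanishes at some real $H$. This is impossible, since $\chi>0$ for real $\lambda\notin\{0,1\}$.

**Claim 2.** *The vector $\xi_t-\xi^*$ is nonzero and has entries in $\mathbb K(G)$.*

Projection onto the simplex is piecewise affine with rational coefficients, so $\xi_t$ has entries in $\mathbb K[G]$. By Cramer's rule, $z^*$ is a rational function of $G$, homogeneous of degree zero. If it were a polynomial, it would be constant. Then $(Gy^*)_i=(Gy^*)_{i'}$, for distinct $i,i'\in S$, would be a nontrivial linear relation over $\mathbb K$ among the entries of $G$. Hence $z_t\ne z^*$ for all $t$.

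For large $t$, the minimal polynomial of $\xi_t-\xi^*$ under $\mathcal M$ is thus a nonconstant divisor of $\chi$ over $\mathbb K(G)$. By Claim 1 it equals $\chi$, and $\chi$ has simple roots. So $\xi_t-\xi^*$ has a nonzero component along every eigenvector. Its norm therefore stays within constant factors of $\max_\omega\varrho(\eta\omega)^t$, and $\gamma=\gamma^*$. ∎

## E Proof of Theorem 6

We use two standard inequalities. *Gaussian concentration* states that a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. *Šidák's inequality* (Šidák, 1967) states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Below, $Z$ is a standard normal variable and $\mathbb B$ is the unit ball.

### E.1 A one-sided estimate

**Lemma 11.** *Consider all $y\in\Delta_n\setminus\{y^*\}$, $\tilde s\in\mathbb R^n_+$ and $\rho,\tau\ge0$ with*

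$$\|Ay-\tilde s\|\le\rho,\qquad\langle x^*,\tilde s\rangle+\langle s^y,y\rangle\le\tau.$$

*Put $d=\|y-y^*\|$. Then $d\lesssim\rho\sqrt n+\tau n^2$. If $d\le n^{-1/2}$, then also $\rho+\tau/d\gtrsim d/\sqrt n+nd^2$.*

*Proof.* We work on an event where Lemma 10 holds with a constant $K\ge1$, and where $a,b\ge\sqrt n/2$. We enlarge $K$ in Step 2 and then keep it fixed.

**Step 1: the rows in $S$.** Let $w=y-\langle q,y\rangle q$. Since $\mathbf 1^\top(y-y^*)=0$ and $b\ge\sqrt n/2$, we have $d/3\le\|w\|\le d$. Applying $M$ to the rows in $S$ gives

$$w=M(Ay-\tilde s)+\sum_{i\in S}\tilde s_iMe_i+\sum_{l\notin T}y_l(e_l-Mg_l').$$

Let $\mathcal H$ consist of two families of vectors: $Me_i/x_i^*$ for $i\in S$, and $(e_l-Mg_l')/s_l^y$ for $l\notin T$. Then

$$w\in\mathcal W(\rho,\tau):=\rho M\mathbb B+\tau\,\mathrm{conv}(\{0\}\cup\mathcal H).$$

Within each family, rank the vectors by increasing denominator.

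**Step 2: removing the worst directions.** Let $P_j$ be the orthogonal projection whose kernel is spanned by $v_1,\dots,v_{j-1}$. We claim that, with probability close to one, for all $j\le m$ and all $h\in\mathcal H$ of any rank $r$,

$$\|P_jM\|\le\frac{K\sqrt n}j,\qquad\|P_jM\|_F\le K\sqrt{\frac nj},\qquad\|P_jh\|\le\frac{Kn^2\sqrt{r+j}}{rj}.\tag{6}$$

The first two bounds follow from Lemma 10(iv). For the third, Gaussian concentration gives

$$\|P_jMg_l'\|\le\|P_jM\|_F+u\sqrt{r+j}\,\|P_jM\|,$$

except with probability $e^{-u^2(r+j)/2}$. The right side is at most a constant times $\sqrt{n(r+j)}/j$, and so is $\|e_l\|=1$.

The frame $(u_i)$ is uniform. So concentration on the sphere bounds $\|P_jMe_i\|$ by the same right side divided by $\sqrt m$, except with probability $2e^{-cu^2(r+j)}$. For large $u$, the failure probabilities have a small sum over $r$ and $j$. Dividing by the denominators and using Lemma 10(ii) proves (6).

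Taking $j=1$ gives $d\lesssim\rho\sqrt n+\tau n^2$, which is the first assertion. It implies the second whenever $d=O(n^{-3/2})$. We now treat larger $d$.

**Step 3: Gaussian width.** For $D>0$, put

$$\rho_j=\frac{Dj}{K\sqrt n},\qquad\tau_j=\frac{Dj^2}{Kn^2},\qquad\mathcal W_j=\mathcal W(\rho_j,\tau_j)\cap D\mathbb B.$$

We claim that, for a fresh standard Gaussian vector $g$ and an absolute constant $C_0\ge1$,

$$\mathbb E\sup_{w\in\mathcal W_j}\langle g,w\rangle\le C_0D\sqrt j.\tag{7}$$

Let $\mathcal C=\{g':|\langle g',P_jh\rangle|\le Kn^2j^{-3/2}\text{ for all }h\in\mathcal H\}$. By (6), a slab of rank $r$ has half-width at least $\psi(r/j)$, where $\psi(u)=u/\sqrt{1+u}$ is increasing. Šidák's inequality gives

$$-\ln\mathbb P(g\in\mathcal C)\le2j\int_0^\infty-\ln\mathbb P(|Z|\le\psi(u))\,du=:Cj,$$

and the integral is finite. Concentration of the $1$-Lipschitz function $\mathrm{dist}(g,\mathcal C)$ then gives $\mathbb E\,\mathrm{dist}(g,\mathcal C)\le\sqrt{2Cj}$.

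Let $g'$ be the projection of $g$ onto $\mathcal C$. For $w\in\mathcal W_j$,

$$\begin{aligned}\langle g,w\rangle&=\langle(I-P_j)g,w\rangle+\langle g-g',P_jw\rangle+\langle g',P_jw\rangle\\&\le D\|(I-P_j)g\|+D\|g-g'\|+\rho_j\|(P_jM)^\top g'\|+\tau_jKn^2j^{-3/2}.\end{aligned}$$

By (6), $\mathbb E\|(P_jM)^\top g'\|\le K\sqrt{n/j}\,(1+\sqrt{2C})$. So each of the four terms has expectation at most an absolute constant times $D\sqrt j$. This proves (7).

**Step 4: the nearly tight rows outside $S$.** Set

$$C_1=\lceil400C_0^2\rceil,\qquad J=C_1j,\qquad D=D_j=30KJn^{-3/2},$$

and consider all $j$ with $D_j\le n^{-1/2}$. For these, $J\le n/30$. Let $I$ index the $J$ smallest positive slacks $s_i^x$.

The vectors $g_i$, $i\in I$, have not been used so far, so they are independent of $\mathcal W_j\subset q^\perp$. Writing $u_-=\max\{-u,0\}$, define

$$\Xi_j=\sup_{w\in\mathcal W_j}\Big(\frac{J\|w\|}{\sqrt{2\pi}}-\sum_{i\in I}\langle g_i,w\rangle_-\Big).$$

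The process inside the supremum is centered. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Chapter 4), $\mathbb E\,\Xi_j$ is at most $2\sqrt J$ times the width in (7). Hence $\mathbb E\,\Xi_j\le JD/10$.

Also $\Xi_j$ is $D\sqrt J$-Lipschitz in the $g_i$. So $\Xi_j\le JD/5$ except with probability $e^{-J/200}$. For a large constant $j_0$, this holds for all $j\ge j_0$ with probability close to one.

Now let $d\le n^{-1/2}$ and $\|w\|\ge D_{j_0}$. Choose $j\ge j_0$ with $D_j\le\|w\|<2D_j$. For $i\in I$,

$$(Ay)_i=\langle g_i,w\rangle+bs_i^x\langle q,y\rangle,\qquad0\le\langle q,y\rangle\le3/\sqrt n,\qquad bs_i^x\le KJ/n.$$

Since $\tilde s\ge0$, it follows that

$$\sum_{i\in I}\langle g_i,w\rangle_-\le\rho\sqrt J+3KJ^2n^{-3/2}=\rho\sqrt J+JD/10.\tag{8}$$

Suppose that $\rho\le\rho_j$ and $\tau\le\tau_j$. Shrink $w$ to length $D$. The resulting vector lies in $\mathcal W_j$ and still satisfies (8). Since $\rho_j\le D\sqrt j\le D\sqrt J/20$, we obtain

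$$\frac1{\sqrt{2\pi}}-\frac15\le\frac1{20}+\frac1{10},$$

which is false. So $\rho>\rho_j$ or $\tau>\tau_j$. As $D\asymp d$ and $j\asymp dn^{3/2}$, both $\rho_j$ and $\tau_j/d$ are $\asymp nd^2$. In this range $nd^2\gtrsim d/\sqrt n$, which completes the proof. ∎

### E.2 Proof of part (a)

Let $R=R(z)$. By the normal-cone formula, there are scalars $\lambda,\lambda'$ and vectors $\tilde s,\tilde s'\ge0$ with $\langle\tilde s,x\rangle=\langle\tilde s',y\rangle=0$ and

$$Ay=\lambda\mathbf 1+\tilde s+e,\qquad-A^\top x=\lambda'\mathbf 1+\tilde s'+e',\qquad\|(e,e')\|=R.$$

Taking inner products with $x^*$ and $y^*$ gives

$$\tau:=\langle x^*,\tilde s\rangle+\langle s^y,y\rangle=-\lambda-\langle e,x^*\rangle,\qquad\tau':=\langle y^*,\tilde s'\rangle+\langle s^x,x\rangle=-\lambda'-\langle e',y^*\rangle.$$

Taking inner products with $x$ and $y$ gives $\lambda+\lambda'=-\langle(e,e'),z\rangle$. Therefore

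$$\tau+\tau'=\langle(e,e'),z-z^*\rangle\le Rd,$$

and both terms on the left are nonnegative. Consequently $|\lambda|\le R(d+2/\sqrt n)$ and $\|Ay-\tilde s\|\le R(3+d\sqrt n)$.

By symmetry, assume $\|y-y^*\|\ge d/2$. Contract the pair $(y,\tilde s)$ toward $(y^*,s^x)$ by the factor $\min\{1,n^{-1/2}/d\}$. This multiplies $Ay-\tilde s$, $\tau$ and $y-y^*$ by the same factor.

The new pair lies at a distance $d'\le n^{-1/2}$ with $d'\asymp\min\{d,n^{-1/2}\}$. It satisfies the hypotheses of Lemma 11 with $\rho=4R$ and $\tau/d'\le2R$. Hence $R\gtrsim d'/\sqrt n+nd'^2$. Since $d\le2$, this implies (a). ∎

### E.3 Proof of part (b)

Fix $j\le n/4$, and let $E=\mathrm{span}(v_1,\dots,v_j)$. We first find $w\in E$ with $\|w\|\gtrsim jn^{-3/2}$ and

$$|w_l|\le y_l^*/2\quad(l\in T),\qquad|\langle g_i,w\rangle|\le s_i^x\quad(i\notin S).\tag{9}$$

Try $w=\epsilon\sqrt j\,n^{-3/2}g$, with $g$ standard Gaussian in $E$. Each constraint takes the form $|\langle f,g\rangle|\le1$ for some $f\in E$.

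Condition on $p,q$ and the slacks. The projection of $e_l$ onto $E$ has mean squared length at most $j/m$, and that of $g_i$ has mean squared length $j$. By Lemma 10(ii), the constraint of rank $r$ in either family has $\mathbb E\|f\|^2\le(K\epsilon j/r)^2$.

We have $-\ln\mathbb P(|Z|\le1/u)\le C\ln(1+u^2)$ for all $u>0$. By Šidák's and Jensen's inequalities,

$$\mathbb E\big[-\ln\mathbb P_g(\text{(9) holds})\big]\le2C\sum_{r\ge1}\ln\Big(1+\frac{K^2\epsilon^2j^2}{r^2}\Big)\le2\pi CK\epsilon j.$$

For small $\epsilon$, Markov's inequality shows that $\mathbb P_g(\text{(9) holds})\ge e^{-j}$ with probability close to one. On the other hand, $\mathbb P(\|g\|\le\sqrt j/5)\le(\sqrt e/5)^j<e^{-j}$. So (9) has a solution with $\|w\|\ge\epsilon jn^{-3/2}/5$.

Put $y=(y^*+w)/(1+\mathbf 1^\top w)$. The denominator lies in $[1/2,3/2]$. By (9), $y$ is a probability vector supported on $T$, and $(Ay)_i\ge0$ for $i\notin S$. Hence

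$$R(x^*,y)\le\|(Ay)_S\|\le2\sigma_j\|w\|,\qquad\|y-y^*\|\ge\tfrac23\|w\|,$$

where the second bound uses $w\perp q$.

Moving $y$ toward $y^*$ preserves the sign conditions and scales $(Ay)_S$ linearly. So every distance $d\le\frac23\|w\|$ is attained by a point with $R\le3\sigma_jd$. Choose $j=\lceil8d_nn^{3/2}/\epsilon\rceil$, which is at most $n/4$ if $d_n\sqrt n$ is small enough. Lemma 10(iv) now gives (b). ∎

### E.4 Proof of part (c)

Let $\lambda=-\min_i(Ay)_i$, so that $0\le\lambda\le\alpha(z)$. Apply Lemma 11 with $\tilde s=Ay+\lambda\mathbf 1$, $\rho=\lambda\sqrt n$ and $\tau=\lambda$. This gives $\|y-y^*\|\lesssim n^2\alpha(z)$. The same holds for $x$.

Conversely, let $i\in S$ minimize $x_i^*$, and put $f=e_i-x_i^*\mathbf 1_S$. Then $f\perp p$ and $\|f\|\sim1$. For small $\epsilon>0$, let $y$ be $y^*+\epsilon Mf$, normalized to sum to one. Then $(Ay)_S$ is a positive multiple of $f$, and the other entries of $Ay$ are positive. Therefore

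$$\frac{\alpha(x^*,y)}{\|y-y^*\|}\le\frac{x_i^*}{\|Mf\|}.$$

Since $u_1$ is uniform on the unit sphere of $p^\perp\cap\mathbb R^S$, we have $\|Mf\|\ge|\langle u_1,f\rangle|/\sigma_1\gtrsim1$. Finally, $x_i^*\lesssim n^{-2}$. ∎

## F Proof of Theorem 7

Define

$$\Theta_t=\|\hat z_t-z^*\|^2+\tfrac1{16}\|\hat z_t-z_{t-1}\|^2,\qquad\zeta_t=\|\hat z_{t+1}-z_t\|^2+\|z_t-\hat z_t\|^2.$$

For $\eta\le1/(8L)$, Wei et al. (2021, Eq. (4) and Lemma 4) prove

$$\Theta_{t+1}\le\Theta_t-\tfrac{15}{16}\zeta_t,\qquad\zeta_t\ge\tfrac{32}{81}\eta^2R(\hat z_{t+1})^2.$$

Their Theorem 8 deduces that SP-MS with $\beta=0$ and constant $C$ gives

$$\|z_t-z^*\|^2\le64\|z_0-z^*\|^2\big(1+\min\{16\eta^2C^2/81,\ 1/2\}\big)^{-t}.$$

Theorem 6(a) allows $C\gtrsim n^{-1/2}$, which proves the first bound.

For the uniform start, $\Theta_t\le\Theta_1\le\|z^*\|^2\sim2\pi/n$. So $b_t:=n\Theta_t\le7$ with probability tending to one. Put $d=\|\hat z_{t+1}-z^*\|$ and $d'=\|\hat z_{t+1}-z_t\|$.

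Theorem 6(a) and $\eta^2\asymp1/n$ give $\zeta_t\gtrsim d^2/n^2+nd^4$. The same bound holds with $d'$ in place of $d$, since $\zeta_t\ge d'^2$ and $nd'^2\le112$. Therefore

$$b_{t+1}\le b_t-\frac1K\Big(\frac{b_{t+1}}{n^2}+b_{t+1}^2\Big).$$

If $b_{t+1}\ge b_t/2$, the quadratic term gives $1/b_{t+1}-1/b_t\ge1/(2K)$. Otherwise this difference is at least $1/7$. Hence $b_t\lesssim1/t$.

Use this bound at time $\lceil t/2\rceil$, and the linear term for the remaining steps. After enlarging $K$, we obtain $b_t\le Kt^{-1}e^{-t/(Kn^2)}$. The second bound follows from $\|z_t-z^*\|^2\le32\Theta_{t+1}$ and $\|z^*\|^2\ge2/n$. ∎
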